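# LOCAL LIMIT THEOREMS AND EDGEWORTH EXPANSIONS FOR ESTIMATED DENSITIES OF FUNCTIONS OF OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

Keywords and Phrases: U-statistics, local limit theorem, total variation, Edgeworth expansion, interpoint distances, convolutions.

## ABSTRACT

Frees showed that a kernel estimate of the density of a function $g$ of $m\ge2$ independent observations is asymptotically normal at the parametric rate. Such a limit describes the estimate only on the scale of its standard deviation.

We show that the normal approximation holds on far finer scales. We assume that, given all but one of its arguments, $g$ has a conditional density with bounded moments of order $2+\delta$ near the point of interest. We also assume a continuity condition, a positive limiting variance, Frees's bias condition, and a polynomially small bandwidth with $n^{m-1}b_n\to\infty$. If $n^{m-2}b_n\to0$, which is automatic for $m=2$, the histogram estimate is close in total variation to a normal law discretized on its lattice. For a class of compactly supported kernels that includes Epanechnikov's, the same holds on grids of any polynomially small mesh. No Cramér condition is placed on the data. For $m\ge3$ the condition $n^{m-2}b_n\to0$ is sharp, but it can be dropped under an additional smoothness assumption. If the conditional density is bounded and both bandwidth conditions hold with a polynomial margin, we obtain Edgeworth expansions of every order.

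## 1. INTRODUCTION AND BACKGROUND

### 1.1 Introduction

A distance between two locations and a total of several insurance claims are both of the form $g(X_1,\ldots,X_m)$, with $g$ real and symmetric. To estimate the density $h$ of such a quantity from a random sample $X_1,\ldots,X_n$, Frees (1993, 1994) proposed

$$h_n(t)=\frac{1}{\binom nm b_n}\sum_I w\Big(\frac{t-g(X_I)}{b_n}\Big), \tag{1.1}$$

where $I$ runs over the $m$-subsets of $\{1,\ldots,n\}$. Let $B_n(t)=Eh_n(t)-h(t)$, and let $h_1(x;\cdot)$ be the density of $g(x,X_2,\ldots,X_m)$. His main theorem states that if $nb_n\to\infty$, $n^{1/2}B_n(t)\to B$ and $h_1(X;t)$ has $2+\delta$ moments, then

$$Z_n=n^{1/2}(h_n(t)-h(t))\to_D N(B,\sigma^2),\qquad \sigma^2=m^2\operatorname{Var}h_1(X;t). \tag{1.2}$$

The proof replaces $h_n(t)$ by its projection, a mean of $n$ independent terms. The projection may live on a lattice of span $n^{-1/2}$ in the units of $Z_n$, and the discarded remainder may be much larger than that span. This paper asks how finely the normal law describes the estimate itself.

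### 1.2 Background on Normal Approximation

The limit (1.2) was extended to function spaces by Schick and Wefelmeyer (2004) for sums and by Giné and Mason (2007) for general $g$. Weak limits for U-statistics whose kernels vary with $n$ are given by Jammalamadaka and Janson (1986), Döbler, Kasprzak and Peccati (2022) and Barthel and Jentsch (2026). Berry–Esseen bounds, for which see Jing, Liu, Wang and Zhou (2026), do not resolve intervals shorter than $n^{-1/2}$.

Edgeworth expansions for U-statistics and symmetric statistics reach remainders $O(n^{-1})$ or $o(n^{-1})$ under Cramér's condition on the projection and further assumptions. See Bickel, Götze and van Zwet (1986), Bentkus, Götze and van Zwet (1997) and Bloznelis and Götze (2022). Cattaneo, Farrell, Jansson and Masini (2025) treat a kernel estimate of degree two under a Cramér condition. Zhang and Xia (2022) observed that independent edge noise can replace this condition in a one-term expansion for network moments. We use their idea that a remainder can smooth a statistic, although (1.1) contains no independent noise.

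Local limit theorems are known for geometric counts in the sparse and thermodynamic regimes (Penrose and Peres, 2011), and for subgraph counts with independent edges (Berkowitz, 2018; Sah and Sawhney, 2022). In our setting the average number of nonzero terms containing a given observation diverges, and $g$ need have no geometry. Kwan, Sah, Sauermann and Sawhney (2023) showed that a local limit theorem can fail for edge counts in random vertex subsets of dense graphs. Our counterexample has the same mechanism.

The proofs borrow several devices:

- symmetrization and decoupling (Götze, 1979; Costello, Tao and Vu, 2006), combined with hypercontractivity as in the work on subgraph counts;
- freeing a frequency-dependent part of the sample (Callaert, Janssen and Veraverbeke, 1980);
- the method of cumulants (Saulis and Statulevičius, 1991);
- the stability of image measures under convergence of derivatives (Davydov, Lifshits and Smorodina, 1998).

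### 1.3 The Local Behavior of the Estimate

Theorem 1 strengthens (1.2) to convergence in total variation on a fine grid. For the histogram kernel, each cell of the grid holds a single point of the lattice on which the estimate lives, so no finer statement is possible. Theorem 2 gives expansions of every order under a boundedness assumption. Theorem 3 shows that, for $m\ge3$ and general $g$, the upper limit on the bandwidth in Theorem 1 is exact. We know of no earlier results of these kinds for (1.1) in the root-$n$ regime.

Section 2 gives examples, Section 3 states the results, and Section 4 notes their limits. Proofs are in the Appendix.

## 2. MOTIVATING EXAMPLES

### 2.1 Interpoint Distances

Let $g(x_1,x_2)=|x_1-x_2|$ in the plane. The histogram estimate is proportional to the number of pairs whose distance is within $b_n$ of $t$. This count has a standard deviation of order $n^{3/2}b_n$. The limit (1.2) cannot tell whether the count is even about half the time. Theorem 1 approximates the probability that it lies in any set of integers, uniformly over the set.

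### 2.2 Sums of Claims

Let $g=x_1+x_2$, with claims uniform on $[0,1]$, and let $0<t<1$. Then $h_1(x;t)=I(x<t)$. The limiting projection is binomial and has no smooth Edgeworth expansion. Nevertheless, Theorem 2 gives expansions of every order for the Epanechnikov estimate with $b_n=n^{-\gamma}$, for any $0<\gamma<1$.

### 2.3 A Distribution Shaped Like a Comb

Let $X=(e,V)$, with $e$ a fair bit and $V$ independent and uniform on $[0,1]$. For $\alpha>0$ put

$$g=\alpha^{-1}\big[(V_1+\cdots+V_m \bmod 1)+1-e_1\cdots e_m\big],\qquad t=1/(2\alpha). \tag{2.1}$$

The conditional mean of $Z_n$ given the bits moves in steps of order $n^{-1/2}$. Its conditional standard deviation is of order $(n^{m-1}b_n)^{-1/2}$. The gaps between the steps therefore stay open when $n^{m-2}b_n$ is large.

## 3. LOCAL PROPERTIES OF THE KERNEL ESTIMATE

The observations have a fixed law $F$ on an arbitrary measurable space. The order $m\ge2$, the symmetric measurable function $g$ and the point $t$ are also fixed.

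*Assumption K.* The function $w$ is bounded and compactly supported, and $\int w=1$. One of the following holds:

- (H) $w(y)=I(-1<y\le1)/2$;
- (C) $\liminf_{|\theta|\to\infty}\int(1-\cos\theta w(y))\,dy>0$.

Condition (C) concerns only the analyst's choice of $w$. By the Riemann–Lebesgue lemma, it holds if $w$ is continuously differentiable and nonconstant on some interval.

*Assumption G.* On a neighborhood $U$ of $t$, the variable $g(x_1,\ldots,x_{m-1},X)$ has a jointly measurable density $h_{m-1}(x_1,\ldots,x_{m-1};u)$, and for some $\delta>0$,

$$\sup_{u\in U}E\,h_{m-1}(X_1,\ldots,X_{m-1};u)^{2+\delta}<\infty .$$

Define $h_j$ by integrating out all but $j$ of the observations, and put $h=h_0$. Assume that $h_1(X;u)\to h_1(X;t)$ in probability as $u\to t$, and that $\sigma^2>0$.

Write

$$A=2w((t-g)/b_n),\qquad W=\sum_I A(X_I)=2b_n\binom nm h_n(t).$$

In case (H), $W$ is a count. Let $\Theta=[-\pi,\pi]$ in case (H) and $\Theta=\mathbb R$ in case (C).

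**Lemma.** Assume K, G, $n^{m-1}b_n\to\infty$, and $b_n=O(n^{-\varepsilon})$ for some $\varepsilon>0$. For every $a>0$ there is $c>0$ such that, for large $n$ and all $\theta\in\Theta$,

$$|Ee^{i\theta W}|\le \exp\{-c\min(\theta^2n^mb_n,\ n^{1/2})\}+n^{-a}. \tag{3.1}$$

*Remarks:* The quantity $n^mb_n$ is the order of the variance of the last Hoeffding component of $W$. Thus a term that is discarded in proving (1.2) damps high frequencies much as an independent normal error would.

In case (H), let $\ell_n=n^{1/2}/(2b_n\binom nm)$, the lattice span of $Z_n$. In case (C), let $\ell_n=n^{-a_0}$ for any fixed $a_0>0$. Put $I_{nj}=(j\ell_n,(j+1)\ell_n]$. The next assumption is used only in part (b) of Theorem 1.

*Assumption S.* The law $F$ has a density on $\mathbb R^p$. The function $h_{m-2}$ is Lipschitz in $x_1\in\mathbb R^p$, uniformly in its other arguments and in $u\in U$. The map $u\mapsto\nabla h_1(\cdot;u)$ is continuous at $t$ in $L^1_{\rm loc}$, and $P(\nabla h_1(X;t)\ne0)>0$.

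**Theorem 1.** Assume the conditions of the Lemma and $n^{1/2}B_n(t)\to B$. Suppose that either

(a) $n^{m-2}b_n\to0$, or

(b) $m\ge3$ and Assumption S holds.

Then, with $Z\sim N(B,\sigma^2)$,

$$\sum_{j\in\mathbb Z}\big|P(Z_n\in I_{nj})-P(Z\in I_{nj})\big|\to0. \tag{3.2}$$

*Remarks on the Assumptions:* For $m=2$, condition (a) is automatic and $n^{m-1}b_n\to\infty$ is Frees's bandwidth condition. Assumption G is then his moment condition, imposed uniformly near $t$, together with continuity and $\sigma>0$. For $m\ge3$ we require $h_{m-1}$ where he requires only $h_1$, and part (b) covers the polynomially small bandwidths in his range. Part (a) asks for no smoothness of $g$, and it allows $h_1(X;t)$ to be a lattice variable.

For the expansions, let $T_n=(W-EW)/\operatorname{sd}(W)$, which is the standardized estimate, and let $\kappa_r$ be its cumulants. Give $\kappa_r$ the weight $r-2$, expand $\exp\{\sum_{r\ge3}\kappa_r(iu)^r/r!\}$ formally, and keep the terms of total weight at most $q$. Multiplying by $e^{-u^2/2}$ gives the Fourier–Stieltjes transform of the Edgeworth approximation $\Psi_q$. For example, $\Psi_1(x)=\Phi(x)-\kappa_3(x^2-1)\Phi'(x)/6$.

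**Theorem 2.** Assume K and G, with $h_{m-1}$ bounded, and suppose that $n^{\varepsilon}\le n^{m-1}b_n\le n^{1-\varepsilon}$ for some $\varepsilon>0$. Then $\kappa_r=O(n^{1-r/2})$ for each $r\ge3$. For every integer $q\ge0$, in case (C),

$$\sup_x|P(T_n\le x)-\Psi_q(x)|=O(n^{-(q+1)/2}), \tag{3.3}$$

and in case (H),

$$\sup_{j\in\mathbb Z}\Big|\operatorname{sd}(W)\,P(W=j)-\Psi_q'\Big(\frac{j-EW}{\operatorname{sd}(W)}\Big)\Big|=O(n^{-(q+1)/2}). \tag{3.4}$$

**Theorem 3.** Assume K, $m\ge3$, $b_n\to0$ and $\limsup n^{m-2}b_n>0$. In case (C) take $a_0>1/2$. The example (2.1) satisfies G with $h_{m-1}$ bounded, and $B_n(t)=0$ for large $n$. If $\alpha$ is large enough, then (3.2) fails, and for no $q$ is the left side of (3.3) of order $o(n^{-1/2})$.

*Illustration – Interpoint Distances:* If $X$ has a bounded density $f$ in the plane, then $h_1(x;u)$ is the integral of $f$ over the circle of radius $u$ about $x$. It is bounded near any $t>0$, and it is continuous in probability because translation is continuous in $L^1$. Hence G holds, with $h_1$ bounded, whenever $\sigma>0$.

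*Illustration – Convolutions:* For sums of claims with bounded density $f$, we have $h_j=f^{*(m-j)}(u-x_1-\cdots-x_j)$. Again G holds whenever $\sigma>0$. Suppose also that $m\ge3$, that $f$ has bounded variation and that $\{f>0\}$ is an interval. Then $f*f$ is Lipschitz, and $\nabla h_1(X;t)$ cannot vanish almost surely, since that would give $\sigma=0$. So S holds too.

*Remarks on Confidence Intervals and the Bandwidth:* If $h$ is Lipschitz near $t$, the choice $b_n=n^{-(m-5/4)}$ meets the bandwidth and bias conditions of Theorems 1 and 2. In case (C) of Theorem 2, take $q=1$ and note that $\Psi_1-\Phi$ is even. The interval $h_n(t)\pm z\operatorname{sd}(h_n(t))$ then covers $h(t)$ with probability $2\Phi(z)-1+O(n^{-1}+nB_n(t)^2)$, even when $h_1(X;t)$ is a lattice variable.

## 4. SUMMARY AND CONCLUDING REMARKS

The projection determines the weak limit of the estimate, while the last Hoeffding component controls its fine structure. When $n^{m-2}b_n\to0$, that component fills every gap the projection can leave. For wider bandwidths some further condition, such as S, is needed.

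In case (C) we prove (3.2) on all polynomial grids, but we do not claim total variation convergence without rounding. We have not treated kernels of unbounded support, bandwidths that decrease more slowly than every power of $n$, or expansions for the studentized estimate.

## APPENDIX. PROOFS OF SECTION 3 RESULTS

Write

$$b=b_n,\qquad d=n^{m-1}b,\qquad s=(nd)^{1/2},\qquad \tau=d\,n^{1/2},\qquad \theta_*=\min(|\theta|,1).$$

Throughout, $n$ is large and $d\to\infty$. Where $b=O(n^{-\varepsilon})$ is assumed, we decrease $\varepsilon$ so that $b\le n^{-\varepsilon}$ and $\varepsilon\le1$. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$. We use three standard facts.

**(T1)** For polynomials of bounded degree in independent fair bits, the $L^p$ norms with $1\le p<\infty$ are equivalent. The constants depend only on $p$ and the degree (O'Donnell, 2014, Theorems 9.21 and 9.22).

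**(T2)** Let $\mu$ be a probability law, and let $p$ be bounded and integrable with integral one. Their distribution functions differ by at most $C\int_{-T}^T|\hat\mu-\hat p|\,|\theta|^{-1}d\theta+C\|p\|_\infty/T$ (Esseen's inequality; Petrov, 1975, Chapter V).

**(T3)** Let $\beta_1,\ldots,\beta_{m-1}$ be independent, and let $\beta_j^0,\beta_j^1$ be independent copies of them. For bounded complex $G$, repeated use of the Cauchy–Schwarz inequality gives

$$|EG(\beta_1,\ldots,\beta_{m-1})|^{2^{m-1}}\le E\prod_{\omega\in\{0,1\}^{m-1}}G(\beta_1^{\omega_1},\ldots,\beta_{m-1}^{\omega_{m-1}}),$$

where the factors with $m-1-|\omega|$ odd are conjugated.

Let $\bar A=I(A\ne0)$. Assumption G, Minkowski's inequality and conditioning on $X_{I\cap I'}$ give

$$\|E(\bar A\mid X_1,\ldots,X_{m-1})\|_{2+\delta}\le Cb,\qquad E\bar A(X_I)\bar A(X_{I'})\le Cb^2\quad(I\ne I'). \tag{A.1}$$

By G, $u\mapsto h_1(\cdot;u)$ is continuous at $t$ in $L^2(F)$, and $h$ is bounded away from zero near $t$. Also $\int(1-\cos\theta\,2w)\ge c\theta_*^2$ on $\Theta$. In case (C) this uses the fact that a zero of the integral at some $\theta\ne0$ would recur at all multiples of $\theta$. Hence

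$$EA^2\ge cb,\qquad E(1-\cos\theta A)\ge cb\theta_*^2\quad(\theta\in\Theta). \tag{A.2}$$

Let $W-EW=\sum_JH_J$ be the Hoeffding decomposition into orthogonal terms. By (A.1),

$$\sum_{|J|=j}EH_J^2\le Cn^{2m-j}b^2\quad(j<m),\qquad \sum_{|J|=m}EH_J^2\le Cs^2. \tag{A.3}$$

The terms with $|J|\ge2$ thus have total variance at most $C(d^2+s^2)=o(\tau^2)$. Put $W_i=\sum_{I\ni i}A(X_I)$ and $\bar\psi(x)=E(W_1\mid X_1=x)$. Then $H_{\{i\}}=\bar\psi(X_i)-E\bar\psi(X)$, and

$$\bar\psi/d\to\eta:=2h_1(\cdot;t)/(m-1)!\quad\text{in }L^2(F).$$

It follows that $\operatorname{sd}(W)\asymp\tau$, and that (1.2) holds under the bias condition.

For $1\le k\le n/2$, define the random functions

$$\psi_k(x)=E(W_1\mid X_1=x,X_{k+1},\ldots,X_n),\qquad \varphi_k(\theta)=\int e^{i\theta\psi_k}dF .$$

Counting pairs of sets that share an index other than 1 gives

$$E\|\psi_k-\bar\psi\|_{L^2(F)}^2\le E\operatorname{Var}(W_1\mid X_1)\le C(d+d^2/n). \tag{A.4}$$

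PROOF OF LEMMA: Put $Q=\min(\theta^2d,n^{-1/2})$. Along with (3.1) we prove that, uniformly in $\theta\in\Theta$ and $k\le n/2$,

$$P\big(1-|\varphi_k(\theta)|^2<cQ\big)\le n^{-a}. \tag{A.5}$$

Fix $\theta\ne0$. For a real function $f$ define $[f]\ge0$ by

$$[f]^2=\iint\{1-\cos\theta(f(x)-f(x'))\}\,dF(x)dF(x')=1-\Big|\int e^{i\theta f}dF\Big|^2 .$$

Since $1-\cos z=|1-e^{iz}|^2/2$, we have $[f_1\pm f_2]\le[f_1]+[f_2]$.

*Step 1: Blocks.* Let $K$ be a constant, chosen in Step 3. Let $r$ be the largest integer such that $r\le n/(2mK)$ and $\theta_*^2r^{m-1}b\le n^{-\varepsilon/2}$. Put $v=r^{m-1}b$. Then

$$r\ge cn^{\varepsilon/(2m)},\qquad cQ\le\theta_*^2v\le n^{-\varepsilon/2}.$$

A *block* consists of $m-1$ groups of $r$ pairs $(Y_{ji}^0,Y_{ji}^1)$, with all variables independent and of law $F$. For $J=(i_1,\ldots,i_{m-1})\in\{1,\ldots,r\}^{m-1}$ and $\omega\in\{0,1\}^{m-1}$, write $Y_J^\omega=(Y_{j,i_j}^{\omega_j})_j$. Let the $y_{ji}$ be independent differences of two fair bits, and let $y_J=\prod_jy_{j,i_j}$. Define

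$$f_J(x)=\sum_\omega(-1)^{m-1-|\omega|}A(Y_J^\omega,x),\qquad L=\sum_Jy_Jf_J,\qquad N(x)=\sum_{J,\omega}\bar A(Y_J^\omega,x).$$

For independent $X,X'$ of law $F$, (A.1) gives

$$EN(X)\le Cv,\qquad EN(X)(N(X)-1)+EN(X)N(X')\le Cv^2. \tag{A.6}$$

*Step 2: A polynomial minorant.* We construct a polynomial $\Pi$ in $y$ of degree at most $4m$, with coefficients depending on $Y$, and a number $q_0\ge c\theta_*^2v$, such that

$$[L]^2\ge\Pi,\qquad E|\Pi-q_0|\le n^{-2\gamma}q_0. \tag{A.7}$$

Here $\gamma>0$ depends only on $m$, $\delta$ and $\varepsilon$. Norms and inner products in this step are those of $L^2(F)$.

Suppose first that $\theta^2\le n^{-\varepsilon/4}$. Since $1-\cos z\ge z^2/2-z^4/24$, we may take

$$\Pi=\theta^2\|L\|^2-\theta^2\Big(\int L\,dF\Big)^2-\frac{\theta^4}{24}\iint(L(x)-L(x'))^4\,dF\,dF,\qquad q_0=\theta^2E\|L\|^2 .$$

We have $E\|f_J\|^2=2^{m-1}EA^2+O(b^2)$, so $q_0\asymp\theta^2v$. The $y_J$ are orthogonal, so $E(\int L\,dF)^2\le Cvb$. By (T1) and (A.6), $EL(X)^4\le CEN(X)^2\le C(v+v^2)$. The last two terms of $\Pi$ therefore have $L^1$ norm at most $Cq_0(b+\theta^2+\theta^2v)$.

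Next expand $\|L\|^2=\sum_{J,J'}y_Jy_{J'}\langle f_J,f_{J'}\rangle$. The diagonal part has mean $E\|L\|^2$. Its terms have second moments $O(b^2)$, and two of them are independent if their indices differ in every group. Its variance is thus at most $Cv^2/r$.

For $J\ne J'$, put $\xi=\langle f_J,f_{J'}\rangle/b$. By (A.1), $E|\xi|\le Cb$ and $E|\xi|^{2+\delta}\le C$. Hölder's inequality gives $E\xi^2\le Cb^{\delta/(1+\delta)}$. Fix the $l\le m-2$ groups in which $J$ and $J'$ agree, and fix their common indices. The resulting products $y_Jy_{J'}$ are orthogonal, except that each is repeated at most $2^{m-1}$ times. These terms therefore sum to a variable of $L^2$ norm at most $Cr^{m-1-l}b^{1+\delta/(2+2\delta)}$. There are $r^l$ choices of common indices, so the off-diagonal part has $L^2$ norm at most $Cvb^{\delta/(2+2\delta)}$. This proves (A.7) in the first case.

Suppose now that $\theta^2>n^{-\varepsilon/4}$, so that $v\le n^{-\varepsilon/4}$. Pointwise,

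$$1-\cos\theta(L(x)-L(x'))\ge\{2-N(x)-N(x')\}\sum_{J,\omega}y_J^2\{1-\cos\theta A(Y_J^\omega,x)\}.$$

Indeed, equality holds if $N(x)=1$ and $N(x')=0$, and otherwise the right side is at most zero. Let $\Pi$ be the integral of the right side. By (A.6), replacing the first factor by 1 changes $\Pi$ by at most $C\theta_*^2v^2$ in $L^1$. The resulting sum has mean $q_0=r^{m-1}E(1-\cos\theta A)\ge c\theta_*^2v$, by (A.2). Its variance is at most $C\theta_*^4v^2/r$, as for the diagonal part above. So (A.7) holds again.

*Step 3: Good blocks.* Call a block *good* if $E(|\Pi-q_0|\mid Y)\le n^{-\gamma}q_0$. By Markov's inequality this fails with probability at most $n^{-\gamma}$. For a good block, (T1) gives

$$P([L]^2<q_0/2\mid Y)\le C_pn^{-\gamma p}\quad\text{for every }p. \tag{A.8}$$

Take $K=\lceil(a+1)/\gamma\rceil$ independent blocks. At least one is good, except with probability $n^{-a-1}$.

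Generate $K(m-1)r$ of the observations with index above $n/2$ by using a fair bit to select one member of each pair. The sample keeps its law. Condition on all the pairs, choose the first good block, and let $\beta_j$ be the bits of its $j$th group.

Form the alternating sum over $\omega$ that appears in (T3). It annihilates every term that misses one of the $m-1$ groups. A term $A(x,\cdot)$ that meets all the groups uses exactly one point from each. With $y=\beta^1-\beta^0$, the alternating sum of $\psi_k$ is therefore $L$. The alternating sum of $W$ is $\sum_{i\le n/2}L(X_i)$ plus terms free of $(X_i)_{i\le n/2}$.

Apply (T3) to $e^{i\theta W}$ with all other variables fixed, and then average over them using Jensen's inequality. This gives

$$|E(e^{i\theta W}\mid Y)|^{2^{m-1}}\le E\big((1-[L]^2)^{\lfloor n/2\rfloor/2}\mid Y\big)\le e^{-cnQ}+C_pn^{-\gamma p},$$

and (3.1) follows. Finally apply (T3) to the indicator of $\{[\psi_k]<2^{1-m}(q_0/2)^{1/2}\}$. If this event occurs for every $\omega$, then $[L]^2<q_0/2$. Thus (A.8) gives (A.5). ■

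PROOF OF THEOREM 1: Let $\mu$ be the law of $W$. Let $\nu$ be the image of $N(B,\sigma^2)$ under the affine map that takes $Z_n$ to $W$. Choose an even Schwartz function $\rho$ whose Fourier transform is 1 on $[-1,1]$ and 0 outside $[-2,2]$, and put $\rho_\lambda(x)=\lambda\rho(\lambda x)$.

Fix a large $M$ and consider the frequencies $\lambda=2^jM/\tau$, $j\ge0$. Let $\Lambda$ be the first of them with $\Lambda s\ge m\log n$. Then $\Lambda\to0$. By the Lemma, $\hat\mu(\theta)$ is negligible for $\theta\in\Theta$ with $|\theta|\ge\Lambda$.

*Step 1: Reduction.* Put $p=\mu*\rho_\Lambda$ and transfer the cells $I_{nj}$ to the scale of $W$. Polynomially many cells carry all of $\mu$ and all but $o(1)$ of $\nu$. We claim that $\sum|\mu(\text{cell})-\int_{\text{cell}}p|\to0$, where the sum is over those cells.

In case (C), each summand is negligible by (T2), with $T$ a large power of $n$. In case (H), each cell has length one and contains one integer $j$. Fourier inversion shows that $\mu\{j\}-p(j)$ is negligible, and $\sum|p(j)-\int_{\text{cell}}p|\le\|p'\|_1\le C\Lambda$. This proves the claim.

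Translation is a bounded continuous map into $L^1$, so (1.2) implies $\|(\mu-\nu)*\rho_{M/\tau}\|_1\to0$. Also $\|\nu*\rho_{M/\tau}-\nu\|_1\le C/M$. It therefore suffices to prove

$$\lim_{M\to\infty}\limsup_{n\to\infty}\|\mu*(\rho_\Lambda-\rho_{M/\tau})\|_1=0. \tag{A.9}$$

*Step 2: One band of frequencies.* For a law $\pi$, put $\Delta_\lambda(\pi)=\|\pi*(\rho_{2\lambda}-\rho_\lambda)\|_1$. This functional is bounded, convex and translation invariant. Adding a variable $R$ to a variable of law $\pi$ changes it by at most $C\lambda E|R|$.

Write $\int_\lambda$ for the integral over $\lambda\le|\theta|\le4\lambda$. If $\pi$ has variance at most $\varsigma^2$ and $\varsigma\lambda\ge c$, then

$$\Delta_\lambda(\pi)\le C\Big(\varsigma\int_\lambda|\hat\pi|^2\Big)^{1/3}. \tag{A.10}$$

To see this, split the $L^1$ norm at distance $x$ from the mean. The inner part is at most $C(x\int_\lambda|\hat\pi|^2)^{1/2}$, by Cauchy–Schwarz and Plancherel. The outer part is at most $C\varsigma/x$. Now optimize over $x$.

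Let $\Omega_k=\{\|\psi_k/d-\eta\|_{L^2(F)}\le c_1\}$, with $c_1$ small and fixed. By (A.4), $P(\Omega_k^c)\le C(d^{-1}+n^{-1})$. Since $\eta$ is not constant, on $\Omega_k$ the difference $|\psi_k(x)-\psi_k(x')|/d$ lies in a fixed compact subset of $(0,\infty)$ on a set of $F\times F$ measure at least $c$. Hence there is $c_0>0$ such that, on $\Omega_k$,

$$\int\psi_k^2\,dF\le Cd^2,\qquad |\varphi_k(\theta)|\le e^{-c\theta^2d^2}\quad(|\theta|d\le c_0). \tag{A.11}$$

Given $X_{k+1},\ldots,X_n$, we have $W=\text{constant}+\sum_{i\le k}\psi_k(X_i)+R_k$. Here $R_k$ is the sum of the $H_J$ with at least two indices in $\{1,\ldots,k\}$. By symmetry and (A.3), $\|R_k\|_2\le C(k/n)(d+s)$. Remove $R_k$, apply (A.10) conditionally, and use Jensen's inequality. Whenever $\lambda dk^{1/2}\ge c$, we obtain

$$\Delta_\lambda(\mu)\le C\Big\{\frac1d+\frac1n+\frac{\lambda k(d+s)}n+\Big(dk^{1/2}E\Big[I(\Omega_k)\int_\lambda|\varphi_k|^{2k}\Big]\Big)^{1/3}\Big\}. \tag{A.12}$$

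*Step 3: High and low bands.* Call a band $\lambda<\Lambda$ *high* if $z=\lambda s\ge\log d$. By (A.10) and the Lemma, such a band satisfies

$$\Delta_\lambda(\mu)\le C\{zd^{1/2}(e^{-cz^2}+n^{-a})\}^{1/3}.$$

For large $a$, these bounds sum to $o(1)$. There are only $O(\log d)$ other bands, so the terms $d^{-1}+n^{-1}$ in (A.12) contribute $o(1)$ in total. We omit them from now on.

Call one of the other bands *low* if $4\lambda d\le c_0$. For such a band put $x=\lambda\tau$, so that $M\le x\le Cn^{1/2}$, and take $k=\lceil nx^{-3/2}\rceil$. Then $\lambda dk^{1/2}\asymp x^{1/4}$ and $d+s\le2\tau$. By (A.11), the bound (A.12) is at most

$$Cx^{-1/2}+C\big(x^{1/4}e^{-c\sqrt x}\big)^{1/3}\le Cx^{-1/2}.$$

The low bands therefore contribute at most $CM^{-1/2}$.

*Step 4: The remaining bands under (a).* Now $d=o(n)$, and $z=\lambda s$ satisfies $c(n/d)^{1/2}\le z\le\log d$. Take $k=\lceil nz^{-3/2}\rceil$ and $j=\lfloor k/2\rfloor$.

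The function $|\varphi_k|^{2j}$ is a nonnegative characteristic function. A triangular function centered at zero has a nonnegative Fourier transform. Hence the integral of $|\varphi_k|^{2j}$ against any translate of the triangle is at most its integral against the centered triangle. Cover $[-4\lambda,4\lambda]$ by $O(\lambda d)$ overlapping triangles of half-width $c_0/d$. On $\Omega_k$, (A.11) then gives

$$dk^{1/2}\int_\lambda|\varphi_k|^{2j}\le C\lambda d\le Cz .$$

For each $\theta$ in the band, (A.5) gives $|\varphi_k(\theta)|^k\le e^{-ck\lambda^2d}\le e^{-c\sqrt z}$, except with probability $n^{-a}$. Since $2j+k\le2k$, Fubini's theorem bounds (A.12) by

$$Cz^{-1/2}+C\big(ze^{-c\sqrt z}+\tau\lambda n^{-a}\big)^{1/3}.$$

For large $a$, the sum over these bands is $O((d/n)^{1/4})+o(1)$. This proves (A.9) under (a).

*Step 5: The remaining bands under (b).* The gradient of a Lipschitz function vanishes almost everywhere on each level set. So S implies that $\eta(X)$ is not a lattice variable.

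For fixed $M$, there are boundedly many bands with $c_0/4<\lambda d\le M$. Fix $k$. By (A.4), with probability tending to one, $|\varphi_k|\le1-c_M$ throughout these bands, where $c_M>0$ does not depend on $k$. Thus (A.12) is at most $C(Mk^{1/2}(1-c_M)^{2k})^{1/3}+o(1)$. Letting $k\to\infty$ shows that these bands contribute $o(1)$.

Let $\lambda_0$ be the first frequency with $\lambda_0d>M$. If $\lambda_0\ge\Lambda$, nothing remains. Otherwise

$$\|\mu*(\rho_\Lambda-\rho_{\lambda_0})\|_1=EG(W),$$

where $G$ is the convolution of $\rho_\Lambda-\rho_{\lambda_0}$ with a function bounded by one. Hence $|G|\le C$ and $|G'|\le C\Lambda$, and $G$ has a primitive bounded by $C/\lambda_0$.

Choose a coordinate derivative $\partial$ for which $D=\{\partial\eta\ne0\}$ has $F(D)>0$. Fix $k$, and split $EG(W)$ according to the first $i\le k$ with $X_i\in D$. The event that there is no such $i$ contributes at most $C(1-F(D))^k$.

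For a given $i$, delete from $W$ the terms $H_J$ with $i\in J$ and $|J|\ge m-1$. By (A.3) their variance is at most $Cs^2(b+n^{-1})$. The deletion changes the expectation by $O((b+n^{-1})^{1/2}\log n)=o(1)$. Write what is left as $d\,\eta_n(X_i)$, where the function $\eta_n$ depends on the other observations.

By S, a term $H_J/d$ with $i\in J$ and $|J|=j\le m-2$ is Lipschitz in $X_i$ with constant $Cn^{1-j}$. At almost every $x$, the derivatives of these terms are orthogonal as functions of the other observations. Consequently $E|\partial\eta_n(x)-\partial\bar\psi(x)/d|\le Cn^{-1/2}$. Assumption S also gives $\partial\bar\psi/d\to\partial\eta$ in $L^1_{\rm loc}$.

Let $f$ be the density of $F$, and let $\zeta$ be smooth with compact support. Write

$$fI_D=(fI_D-\zeta\,\partial\eta)+\zeta(\partial\eta-\partial\eta_n)+\zeta\,\partial\eta_n .$$

Integrate against $G(d\,\eta_n(x))$, and integrate the last term by parts. Summing over $i$ gives

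$$\limsup_n|EG(W)|\le C(1-F(D))^k+Ck\|fI_D-\zeta\,\partial\eta\|_1+Ck\|\partial\zeta\|_1/M .$$

Since $\partial\eta$ is bounded, the middle norm can be made arbitrarily small by approximating $fI(|\partial\eta|>c)/\partial\eta$ in $L^1$, with $c$ small. Let $M\to\infty$, then let that norm tend to zero, and then let $k\to\infty$. This proves (A.9) under (b). ■

PROOF OF THEOREM 2: *Cumulants.* The joint cumulant of $A(X_{I_1}),\ldots,A(X_{I_r})$ vanishes unless the sets can be ordered so that each meets the union of its predecessors. Fix such an order, and let $e$ be the number of sets that contain a new index. Expand the cumulant into products of moments. Because $h_{m-1}$ is bounded, integrating in reverse order bounds each product by $C^rb^e$.

Now sum over the sets. The first contributes at most $n^mb=nd$. Each later one contributes at most $Cr^m(n^{m-1}b+1)\le Cr^md$. The orderings and the coefficients of the moment expansion contribute at most $r^{Cr}$. Since $\operatorname{sd}(W)\asymp dn^{1/2}$,

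$$|\kappa_r|\le r^{Cr}n^{1-r/2}\qquad(r\ge2). \tag{A.13}$$

This argument uses no upper bound on $d$.

Apply the same count to $W_1$, given $X_1$. The first set contributes $d$, and each later one contributes $O(n^{m-2}b+1)=O(1)$. Every conditional cumulant of fixed order is thus $O(d)$. It follows that, for every $p$,

$$\|W_1-\bar\psi(X_1)\|_p\le C_pd^{1/2}. \tag{A.14}$$

We now estimate $Ee^{iuT_n}$ in three ranges.

*The range $|u|\le\log n$.* Let $R$ be an even integer asymptotic to $\log^3n$, and put $P(z)=\sum_{r=2}^R\kappa_rz^r/r!$. By (A.13), $P(z)=z^2/2+o(1)$ uniformly for complex $|z|\le R^{1/2}$. Cauchy's estimate bounds the $r$th Taylor coefficient of $e^P$ by $2e^{R/2}R^{-r/2}$. For $r\le R$, this coefficient equals $ET_n^r/r!$. Taylor's formula therefore gives

$$|Ee^{iuT_n}-e^{P(iu)}|\le Ce^{R/2}(|u|R^{-1/2})^R,$$

which is $|u|$ times a negligible quantity. Expanding $\exp\{P(iu)+u^2/2\}$ and using (A.13) again, we find that $e^{P(iu)}$ differs from the transform of $\Psi_q$ by at most

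$$C_qn^{-(q+1)/2}(|u|^3+|u|^{C_q})e^{-u^2/2}.$$

*The range $\log n<|u|\le\operatorname{sd}(W)\,s^{-1}\log n$.* Here $|u|\le Cd^{1/2}\log n=o(n^{1/2})$. Take $k=\lceil n\log^2n/u^2\rceil$, so that $cn^\varepsilon\le k\le n$.

Let $D_i$ be the sum of the $H_J$ with $|J|\ge2$ and $\min J=i$. It is obtained from $W_i-\bar\psi(X_i)$ by centering in $X_i$ and conditioning on $X_i,\ldots,X_n$. So $\|D_i\|_p\le C_pd^{1/2}$ by (A.14). The $D_i$ are reverse martingale differences. With $V=\sum_{i\le k}D_i/\operatorname{sd}(W)$, Burkholder's inequality gives

$$\|uV\|_p\le C_p|u|(kd)^{1/2}/\tau\le C_pn^{-\varepsilon/2}\log n .$$

In $Ee^{iu(T_n-V)}e^{iuV}$, replace $e^{iuV}$ by its Taylor polynomial of degree $p-1$. The error is at most $\|uV\|_p^p$. The polynomial is a sum of $n^{O(1)}$ terms, each bounded by $n^{O(1)}$ and each involving at most $mp$ observations. The variables $X_1,\ldots,X_k$ enter $T_n-V$ only through independent linear summands, which are $O(n^{-1/2})$ and have variance of order $n^{-1}$. Each term therefore acquires a factor

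$$\exp\{-cu^2(k-mp)/n\}\le\exp(-c'\log^2n).$$

Since $p$ is arbitrary, $Ee^{iuT_n}$ is negligible in this range.

*Larger $|u|$.* By the Lemma, $Ee^{iuT_n}$ is negligible as long as $u/\operatorname{sd}(W)\in\Theta$.

The transform of $\Psi_q$ has a negligible integral over $|u|>\log n$. Now (3.3) follows from (T2) with $T=n^{(q+1)/2}$. Fourier inversion over $|u|\le\pi\operatorname{sd}(W)$ gives (3.4). ■

PROOF OF THEOREM 3: For $0<u<1/\alpha$ we have $h_{m-1}=\alpha e_1\cdots e_{m-1}/2$, which does not depend on $u$. This gives G and, for large $n$, zero bias. Pass to a subsequence on which $d\ge c_2n$ for some $c_2>0$.

Condition on the bits, and let $S=\sum_ie_i$. The $\binom Sm$ terms of $W$ whose bits all equal one are pairwise independent, and the other terms vanish. Hence

$$E(W\mid e)=2\alpha b\binom Sm,\qquad \operatorname{Var}(W\mid e)\le C\alpha nd,$$

with $C$ free of $\alpha$. For $|S-n/2|\le2n^{1/2}$, consecutive conditional means differ by $\Gamma(1+o(1))$. Here $\Gamma=c_m\alpha d$, and $c_m>0$ depends only on $m$.

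Let $\mathcal E$ be the union of the $O(n^{1/2})$ intervals of radius $\Gamma/10$ about these means. The conditional variance divided by $\Gamma^2$ is at most $C/(\alpha c_2)$. For large $\alpha$, Chebyshev's inequality gives $P(W\in\mathcal E)\ge0.9$.

Since $\Gamma=o(\tau)$, the approximating normal law gives $\mathcal E$ a mass of at most $1/5+o(1)$. The cells have length $o(\Gamma)$ on the scale of $W$, so this remains true when $\mathcal E$ is enlarged to a union of cells. Thus (3.2) fails.

By (A.13), $\|\Psi_q'-\Phi'\|_1\to0$, so the Edgeworth approximation also gives $\mathcal E$ a mass of at most $1/5+o(1)$. It must then err by at least $cn^{-1/2}$ on one of the intervals that make up $\mathcal E$. ■
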